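# A SHARP WELL-POSEDNESS CRITERION FOR EVOLUTION VARIATIONAL INEQUALITIES WITH SYMMETRIC SECOND-ORDER CONE COUPLED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the evolution problem whose equilibria solve the second-order cone coupled constrained variational inequality. The operator is Lipschitz. The coupling $g(t,x,y)$ is Lipschitz, symmetric in $(x,y)$ and cone-convex in $y$, and it satisfies a uniform constraint qualification. Under these assumptions a relaxed projection method yields a solution in $\Re^n$, however strongly the constraint depends on the state. If the derivative of $g$ in $y$ has a concave modulus of continuity $\omega$ in $y$ and $\int_0 dr/(\omega(r)|\ln r|)=\infty$, there is exactly one solution in any Hilbert space. For every concave modulus violating this condition, we construct such a problem in $\Re^2$ with two solutions and one in $\ell_2$ with none.

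**Key words:** *coupled constraints, second-order cone, symmetric function, state-dependent sweeping process, Osgood condition*

**Mathematics Subject Classification:** *47J20, 49J40, 34G25*

## 1 Introduction

Let $\Omega$ be a closed convex subset of a real Hilbert space $H$. We look for an absolutely continuous $x:[0,T]\to\Omega$ with $x(0)=x^0$ such that, for almost every $t$,

$$x(t)\in C(t,x(t)),\qquad \langle \dot x(t)+F(t,x(t)),\,y-x(t)\rangle\ge 0,\quad\forall\, y\in C(t,x(t)),\tag{1.1}$$

where

$$C(t,x)=\{y\in\Omega\mid -g(t,x,y)\in\mathcal K^m\}$$

and $x^0\in C(0,x^0)$. Here $F$ takes values in $H$, $g$ takes values in $\Re^m$, and $\mathcal K^m$ is a product of second-order cones $\{(z_1;\bar z)\mid z_1\ge\|\bar z\|\}$. When the data do not depend on $t$, the constant solutions of (1.1) are the points $x^*\in C(x^*)$ with

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall\,y\in C(x^*).\tag{1.2}$$

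Problem (1.2) is the second-order cone coupled constrained variational inequality (SOCCCVI) of Wang, Wang, Sun, Sun and Yuan [20]. Following Antipin [1, 2], they suppose that $g(x,y)=g(y,x)$, that $g$ is differentiable in $y$, and that the diagonal $g(x,x)$ is convex. We drop the convexity of the diagonal and ask: *for a symmetric coupling, how much smoothness in $y$ alone makes (1.1) well posed?*

Problem (1.1) is a state-dependent version of Moreau's sweeping process [14]. Kunze and Monteiro Marques [11] proved existence when the Lipschitz constant $L$ of $C(t,\cdot)$ is less than $1$, with a compactness assumption in infinite dimensions. Extensions such as [8, 15] keep a smallness condition. The uniqueness theorems of Brokate, Krejčí and Schnabel [5] and of Krejčí, Monteiro and Recupero [10] require smallness and also smooth boundaries whose normals are Lipschitz in all variables. Already the coupling $g=x+y$ of [20, Example 5.2] has $L=1$ and constraint sets with a vertex.

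If a symmetric $g$ has a jointly Lipschitz derivative and satisfies a constraint qualification, Antipin's identity $\nabla[g(x,x)]=2\nabla_yg(x,x)$ leads to sweeping by a prox-regular set, which is well understood [6, 19]. Our concern is the case where this reduction is unavailable.

In this paper, we assume Lipschitz data, a symmetric coupling that is cone-convex in $y$, and a uniform constraint qualification; see (A1)–(A4) below. We prove existence in $\Re^n$ for every $L$, without differentiability. When $D_yg$ has a concave modulus of continuity $\omega$ in $y$, we show that

$$\int_0^{1/2}\frac{dr}{\omega(r)\,|\ln r|}=\infty\tag{1.3}$$

is necessary and sufficient for uniqueness throughout this class of problems. It is also necessary and sufficient for existence throughout the class in Hilbert space. The condition is stricter than Osgood's by one logarithm. It holds for $\omega(r)\sim r$ and $\omega(r)\sim r\ln|\ln r|$, but fails for $\omega(r)\sim r|\ln r|^\delta$ with any $\delta>0$.

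Several of our tools have earlier sources. Relaxed projections are used for quasi-variational inequalities in [13], and averaging a point with its image is Goebel's device for involutions [7]. The passage from separate to joint smoothness is a classical subject (see [9]). Diagonals of separately convex functions were studied by Tartar [18] and by Kurka and Pokorný [12]. Our examples resemble the logarithmic stream function of Bahouri and Chemin [3]. The nonexistence argument adapts an idea of Yorke [21], and Shkarin [17] proved a converse of Osgood's theorem for ordinary differential equations in infinite dimensions.

Section 2 states the assumptions. Section 3 rewrites (1.1) in terms of the constraint violation and derives a comparison estimate. Section 4 introduces the method and proves its convergence. Section 5 contains the examples and the resulting characterization.

## 2 Preliminaries

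The projection $\Pi_C(z)$ onto a closed convex set $C$ is the point $y\in C$ with $\langle z-y,y'-y\rangle\le0$ for all $y'\in C$. It is nonexpansive in $z$.

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. The quotient $\omega(r)/r$ is then nonincreasing.

**Lemma 2.1** ([4, Lemma 3.4]). *Let $\Theta:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and positive on $(0,\infty)$. Let $\lambda\ge0$ be integrable and $z_0>0$. If a continuous function $z\ge0$ satisfies $z(t)\le z_0+\int_0^t\lambda(s)\Theta(z(s))\,ds$, then*

$$\int_{z_0}^{z(t)}\frac{ds}{\Theta(s)}\le\int_0^t\lambda(s)\,ds\quad\text{whenever } z(t)>z_0.$$

**Definition 2.2.** A mapping $u$ from a convex set into $\Re^m$ is *$\mathcal K^m$-convex* if $(1-s)u(y)+su(z)-u((1-s)y+sz)\in\mathcal K^m$ for all $y,z$ and $s\in[0,1]$.

Let $g$ be defined on $[0,T]\times U\times U$, where $U=\{x\mid\operatorname{dist}(x,\Omega)<1\}$. The constraint violation is

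$$\phi(t,x,y)=\operatorname{dist}(-g(t,x,y),\mathcal K^m).$$

We use the following assumptions, in which $\beta_0,\beta,\tau,\Lambda$ are positive constants of arbitrary size.

**(A1)** $g(t,x,y)=g(t,y,x)$, and $g(t,x,\cdot)$ is $\mathcal K^m$-convex.

**(A2)** $\|g(t,x,y)-g(s,x,z)\|\le\beta_0|t-s|+\beta\|y-z\|$.

**(A3)** For $x,y\in\Omega$, the set $C(t,x)$ is nonempty and $\operatorname{dist}(y,C(t,x))\le\tau\phi(t,x,y)$.

**(A4)** $\|F(t,x)-F(s,z)\|\le\Lambda(|t-s|+\|x-z\|)$ on $[0,T]\times\Omega$.

**(A5)** $g(t,x,\cdot)$ is differentiable, and $\|D_yg(t,x,y)-D_yg(t,x,z)\|\le\omega(\|y-z\|)$ for a modulus $\omega$.

The function $w\mapsto\operatorname{dist}(-w,\mathcal K^m)$ is sublinear, is bounded by $\|w\|$, and vanishes on $-\mathcal K^m$. Hence, under (A1) and (A2), $\phi(t,\cdot,\cdot)$ is symmetric, and it is convex and $\beta$-Lipschitz in each argument. The sets $C(t,x)$ are closed and convex. By (A3), they are Lipschitz in $x$ for the Hausdorff distance, with constant $L=\tau\beta$.

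**Remark 2.3.** Suppose that $\Omega$ is bounded. Suppose also that, for some $\delta>0$ and every $(t,x)\in[0,T]\times\Omega$, there is $\hat y\in\Omega$ such that the closed ball of radius $\delta$ about $-g(t,x,\hat y)$ lies in $\mathcal K^m$. Then (A3) holds with $\tau=\operatorname{diam}\Omega/\delta$, by Robinson's argument [16]: the point $(1-s)y+s\hat y$ belongs to $C(t,x)$ for $s=\phi/(\phi+\delta)$.

## 3 Transformations of the Evolution Problem

Assume (A1)–(A4) throughout this section. Let $\xi$ be normal to $C(t,x)$ at $y$. Then

$$\langle\xi,z-y\rangle\le\|\xi\|\operatorname{dist}(z,C(t,x))\le\tau\|\xi\|\,\phi(t,x,z),\quad\forall\,z\in\Omega.\tag{3.1}$$

For $\varepsilon\ge0$, we call an absolutely continuous $x:[0,T]\to\Omega$ an *$\varepsilon$-solution with reaction* $\xi\in L^1(0,T;H)$ if, for almost every $t$,

$$\begin{aligned}&\phi(t,x(t),x(t))\le\varepsilon,\qquad\|\dot x(t)+F(t,x(t))+\xi(t)\|\le\varepsilon,\\&\langle\xi(t),z-x(t)\rangle\le\tau\|\xi(t)\|\,\phi(t,x(t),z)+\varepsilon,\quad\forall\,z\in\Omega.\end{aligned}\tag{3.2}$$

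By (3.1), every solution of (1.1) is a $0$-solution. Taking $z\in C(t,x(t))$ gives the converse.

To compare two solutions, we need to know how far one feasible point is from the constraint set generated by another. Put

$$\Psi(r)=4\beta r^2+3r\,\omega(r)\bigl(1+\ln^+(1/r)\bigr),\qquad\Psi(0)=0.$$

This function is continuous and nondecreasing. Since $\omega(r)\ge\omega(1)r$ on $[0,1]$, condition (1.3) implies

$$\int_0^1\frac{ds}{\Psi(\sqrt s)}=\int_0^1\frac{2r\,dr}{\Psi(r)}=\infty.\tag{3.3}$$

**Lemma 3.1.** *If (A5) also holds, then for all $x,y\in\Omega$,*

$$2\phi(t,x,y)\le\phi(t,x,x)+\phi(t,y,y)+\Psi(\|x-y\|).\tag{3.4}$$

*Proof.* Suppress $t$, let $r=\|y-x\|>0$, and write $x_s=x+s(y-x)/r$. These points lie in $U$ for $0\le s<1$ and for $0\le s\le r$. Define the symmetric function

$$Q(s,s')=g(x_s,x_{s'})-g(x_s,x)-g(x,x_{s'})+g(x,x).$$

Since $2g(x,y)=g(x,x)+g(y,y)-Q(r,r)$, it suffices to show that $\|Q(r,r)\|\le\Psi(r)$. By (A2), $\|Q(s,s)\|\le2\beta s$. This is at most $4\beta s^2$ for $s\ge1/2$, so we may assume $r<1/2$.

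By (A5), a second difference of step $\rho$ in the second argument of $g$ has norm at most $\rho\omega(\rho)$. Therefore $\|Q(s,2\rho)-2Q(s,\rho)\|\le2\rho\omega(\rho)$ when $s,2\rho<1$. Symmetry gives

$$Q(2\rho,2\rho)-4Q(\rho,\rho)=[Q(2\rho,2\rho)-2Q(2\rho,\rho)]+2[Q(\rho,2\rho)-2Q(\rho,\rho)],$$

and hence

$$\frac{\|Q(\rho,\rho)\|}{\rho^2}\le\frac{\|Q(2\rho,2\rho)\|}{(2\rho)^2}+\frac32\,\frac{\omega(\rho)}{\rho}.$$

Choose $J$ with $1/2\le2^Jr<1$, and add these inequalities for $\rho=r,2r,\dots,2^{J-1}r$. Since $\omega(\rho)/\rho\le\omega(r)/r$ and $J<\log_2(1/r)$, we obtain

$$\|Q(r,r)\|\le4\beta r^2+\tfrac32 r\omega(r)\log_2(1/r)\le\Psi(r).\qquad\square$$

**Lemma 3.2.** *Assume also (A5). Let $x,x'$ be $\varepsilon$-solutions with reactions $\xi,\xi'$, where $\varepsilon\le1$. Put $z=\|x-x'\|^2$ and $\lambda=c(1+\|\xi\|+\|\xi'\|)$, for a suitable $c$ depending only on $\beta,\tau,\Lambda$. If $z_0>0$ and $z_0\ge z(0)+\varepsilon\int_0^T\lambda$, then*

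$$\int_{z_0}^{z(t)}\frac{ds}{\Psi(\sqrt s)}\le\int_0^t\lambda(s)\,ds\quad\text{whenever }z(t)>z_0.\tag{3.5}$$

*Proof.* Let $r=\|x-x'\|$. We test the last inequality of (3.2) for each curve with the other curve. By (A4) and the symmetry of $\phi$,

$$\begin{aligned}\tfrac12\dot z&\le\Lambda r^2+2\varepsilon r+\langle\xi,x'-x\rangle+\langle\xi',x-x'\rangle\\&\le\Lambda r^2+2\varepsilon r+2\varepsilon+\tau(\|\xi\|+\|\xi'\|)\,\phi(t,x,x').\end{aligned}$$

Lemma 3.1 gives $\phi(t,x,x')\le\varepsilon+\Psi(r)/2$. Moreover $2\varepsilon r\le\varepsilon+r^2$ and $r^2\le\Psi(r)/(4\beta)$. Thus $\dot z\le\lambda\,(\varepsilon+\Psi(\sqrt z))$, and Lemma 2.1 applies. $\square$

## 4 The Relaxed Projection Method

For an integer $N$, set $\alpha=T/N$, $t_k=k\alpha$ and $\theta=1/(1+L)$. Starting from $x^0$, compute

$$y^k=\Pi_{C(t_k,x^k)}\Bigl(x^k-\frac\alpha\theta F(t_k,x^k)\Bigr),\qquad x^{k+1}=(1-\theta)x^k+\theta y^k.\tag{4.1}$$

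Each step is one projection onto a known convex set. Let $x_N$ be the piecewise linear curve with $x_N(t_k)=x^k$, and put

$$V=(1+\tau\beta_0+2\|F(0,x^0)\|)\exp(2\Lambda T).$$

**Theorem 4.1.** *Let (A1)–(A4) hold, and let $x^0\in C(0,x^0)$.*

*(i) The curves $x_N$ are $V$-Lipschitz, and every uniform limit of a subsequence solves (1.1). In particular, (1.1) has a solution when $H=\Re^n$.*

*(ii) Suppose also that (A5) holds with a modulus satisfying (1.3). Then (1.1) has exactly one solution, for any Hilbert space $H$. The sequence $x_N$ converges uniformly to it, and it depends continuously on $x^0$ in the uniform norm.*

*Proof.* Write $F_k=F(t_k,x^k)$, $B_k=\max_{j\le k}\|F_j\|$ and $v_k=\phi(t_k,x^k,x^k)$. Nonexpansiveness and (A3) give

$$\|y^k-x^k\|\le\tau v_k+\frac\alpha\theta B_k.\tag{4.2}$$

By symmetry, both $\phi(t_k,x^k,y^k)$ and $\phi(t_k,y^k,x^k)$ vanish. In particular $\phi(t_k,y^k,y^k)\le\beta\|y^k-x^k\|$. Using convexity in each argument, we find

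$$\phi(t_k,x^{k+1},x^{k+1})\le(1-\theta)^2v_k+\theta^2\beta\|y^k-x^k\|.$$

The choice of $\theta$ gives $(1-\theta)^2+\theta^2L=1-\theta$. So (4.2) and (A2) yield

$$v_{k+1}\le(1-\theta)v_k+\alpha(\beta_0+\theta\beta B_k).$$

Since $v_0=0$ and $B_k$ is nondecreasing, induction and (4.2) show that

$$v_k\le\alpha(\beta_0/\theta+\beta B_k),\qquad\|x^{k+1}-x^k\|\le\alpha(\tau\beta_0+2B_k).\tag{4.3}$$

By (A4), the numbers $V_k=1+\tau\beta_0+2B_k$ satisfy $V_{k+1}\le(1+2\Lambda\alpha)V_k$. Thus $V_k\le V$, and $x_N$ is $V$-Lipschitz.

The vector

$$\xi^k=-\frac{x^{k+1}-x^k}\alpha-F_k=\frac\theta\alpha\Bigl(x^k-\frac\alpha\theta F_k-y^k\Bigr)$$

is normal to $C(t_k,x^k)$ at $y^k$, and $\|\xi^k\|\le2V$. Set $\xi_N=\xi^k$ on $(t_k,t_{k+1})$. On that interval, $x_N(t)$ is within $V\alpha/\theta$ of both $x^k$ and $y^k$. By (3.1), (4.3) and the Lipschitz continuity of $\phi$ and $F$, the curve $x_N$ is an $\varepsilon_N$-solution with reaction $\xi_N$, where $\varepsilon_N=O(\alpha)$.

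Suppose that a subsequence converges uniformly to $x$. Then $x$ is Lipschitz and $x(t)\in C(t,x(t))$. Fix a point $t\in(0,T)$ of differentiability, a point $y\in C(t,x(t))$, and $0<\delta<T-t$. Uniformly for $s\in[t,t+\delta]$,

$$\|x_N(s)-x(t)\|\le V\delta+o(1),\qquad\phi(s,x_N(s),y)\le(\beta_0+\beta V)\delta+o(1).$$

Hence (3.2) gives $\langle\xi_N(s),y-x(t)\rangle\le c\delta+o(1)$, with $c$ independent of $\delta$. Integrating over $[t,t+\delta]$ and passing to the limit, we get

$$\Bigl\langle x(t+\delta)-x(t)+\int_t^{t+\delta}F(s,x(s))\,ds,\ y-x(t)\Bigr\rangle\ge-c\delta^2.$$

Dividing by $\delta$ and letting $\delta\to0$ gives (1.1). In $\Re^n$, the Arzelà–Ascoli theorem provides a convergent subsequence. This proves (i).

For (ii), relations (3.3) and (3.5) show that $\sup_tz(t)\to0$ whenever $z_0\to0$ and $\int_0^T\lambda$ stays bounded. Applied to $x_N$ and $x_{N'}$, this shows that $\{x_N\}$ is uniformly Cauchy, and its limit is a solution by (i). Applied to two solutions with $\varepsilon=0$, it gives uniqueness. It also gives continuous dependence, because the reaction is bounded by $2V$ and $V$ is locally bounded in $x^0$. $\square$

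**Remark 4.2.** If $\omega(r)=Mr$, then $\Psi(\sqrt s)\le cs(1+|\ln s|)$ on $(0,1]$. For sufficiently close initial points in a bounded set, (3.5) gives

$$\|x(t)-x'(t)\|\le2\,\|x(0)-x'(0)\|^{\exp(-c't)}.\tag{4.4}$$

Example 5.4 shows that the exponential decay of the Hölder exponent can occur.

We next relate the trajectories to the SOCCCVI problem.

**Corollary 4.3.** *Under the assumptions of Theorem 4.1(ii), let $F$ and $g$ be independent of $t$, so that the solution exists for all $t\ge0$. Put $D=\{x\in\Omega\mid x\in C(x)\}$.*

*(i) If $H=\Re^n$, $\Omega$ is bounded and $F=\nabla f$ with $f\in C^1(\Re^n)$, then every cluster point of $x(t)$ as $t\to\infty$ solves (1.2).*

*(ii) If $D$ is convex and $F$ is strongly monotone, then $x(t)$ converges exponentially to the unique solution of (1.2).*

*Proof.* By (3.3), there are $r_i\downarrow0$ with $\Psi(r_i)/r_i\to0$. By (3.2) and (3.4), for almost every $t$,

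$$\langle\xi(t),y-x(t)\rangle\le\tfrac\tau2\|\xi(t)\|\,\Psi(\|y-x(t)\|),\quad\forall\,y\in D.\tag{4.5}$$

(i) If $\dot x(t)\ne0$, take $y=x(s_i)$ at distance $r_i$ from $x(t)$, with $s_i\to t$ from either side. This gives $\langle\xi,\dot x\rangle=0$. Hence $\frac d{dt}f(x)=-\|\dot x\|^2$, and $\dot x$ is square integrable on $[0,\infty)$. If $x(T_i)\to x^*$ with $T_i\to\infty$, then $x(T_i+\cdot)\to x^*$ uniformly on $[0,1]$. By continuous dependence, the solution starting at $x^*$ is constant, so $x^*$ solves (1.2).

(ii) Apply (4.5) to the points at distance $r_i$ from $x(t)$ on a segment in $D$. This gives $\langle\xi(t),y-x(t)\rangle\le0$ for all $y\in D$. Strong monotonicity then makes the flow an exponentially contracting semigroup on the closed set $D$. Its unique rest point is the solution of (1.2). $\square$

## 5 Examples

Let $\omega$ be any modulus. For $j,l\ge0$, define

$$u_j=\frac{2^j\omega(2^{-j})}{\omega(1)},\qquad w_j=\min_{0\le i\le j}(u_i+j-i),\qquad W_l=\sum_{j=0}^lw_j.$$

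The sequence $u_j$ is nondecreasing and $u_0=1$. Hence $1\le w_j\le u_j$ and $w_j\le w_{j+1}\le w_j+1$. In particular $w_{j+i}\le(1+i)w_j$, which gives

$$\sum_{j\ge l}w_j2^{-j}\le4w_l2^{-l},\qquad\frac{W_l}{w_l}\ge\sum_{i=0}^l\frac1{1+i}\to\infty.\tag{5.1}$$

Also $w_j\ge\min\{u_{\lceil j/2\rceil},j/2\}$, so $W_l\ge\frac l2\min\{u_{\lceil l/4\rceil},l/4\}$. If (1.3) fails, a dyadic decomposition of its integral gives $\sum_{j\ge1}1/(ju_j)<\infty$. Consequently,

$$\sum_l1/W_l<\infty\quad\text{if (1.3) fails.}\tag{5.2}$$

**Lemma 5.1.** *Let $P_0,P_1,\dots$ be orthogonal projections in a Hilbert space $E$. There are $\mu>0$, an integer $\bar l\ge0$ and a symmetric $C^1$ function $\gamma:E\times E\to\Re$ with the following properties.*

*(i) $\gamma(0,0)=0$ and $\|\nabla\gamma\|\le1/2$. Each $\gamma(a,\cdot)$ is convex, and its gradient $\nabla_b\gamma(a,\cdot)$ has modulus $\omega$.*

*(ii) The field $G(a)=-\nabla_b\gamma(a,a)$ has the form*

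$$G(a)=\mu\sum_{j\ge0}w_j\bigl(\chi_j(a)P_ja-\nu_j(a)a\bigr),\qquad0\le\chi_j\le1,\quad\nu_j\ge0.$$

*(iii) If $l\ge\bar l$, $2^{-l-1}<\|a\|\le2^{-l}$, and $P_ja=a$ for $j\le l$, then $\langle G(a),a\rangle\ge\frac\mu2W_l\|a\|^2$.*

*Proof.* Take a smooth nonincreasing function $\chi$ equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Take a smooth $\kappa$ with $\kappa=0$ on $[0,2]$, $\kappa''>0$ on $(2,5)$ and $\kappa''=0$ on $[5,\infty)$. With $\varrho=(\|a\|^2+\|b\|^2)^{1/2}$, put

$$\psi_j(a,b)=M\kappa(\varrho)-\chi(\varrho)\langle P_ja,b\rangle.$$

The function $\kappa(\varrho)$ is convex, and its Hessian is uniformly positive definite on the shell $3\le\varrho\le4$. The second term has a uniformly bounded Hessian on that shell and is locally affine in $b$ outside it. So one large $M$ makes every $\psi_j$ convex in $b$. For some $c_0$ independent of $j$,

$$\|\nabla\psi_j\|\le c_0,\qquad\nabla_b^2\psi_j=0\ \text{ if }\varrho\le2,\qquad\|\nabla_b^2\psi_j\|\le c_0/\varrho\ \text{ if }\varrho>2.\tag{5.3}$$

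Set $\mu=\min\{1,\omega(1)\}/(18c_0)$ and

$$\gamma(a,b)=\mu\sum_{j\ge0}w_j4^{-j}\psi_j(2^ja,2^jb).$$

By (5.1), the series of gradients converges uniformly and $\|\nabla\gamma\|\le4\mu c_0<1/2$.

Let $r=\|b-b'\|\in(2^{-l-1},2^{-l}]$ with $l\ge0$. The terms with $j\ge l$ contribute at most $8\mu c_0w_l2^{-l}$ to $\|\nabla_b\gamma(a,b)-\nabla_b\gamma(a,b')\|$. By (5.3), the Hessian in $b$ of the sum of the other terms has norm at most

$$\mu c_0w_l\sum_{j:\,2^j\varrho>2}(2^j\varrho)^{-1}\le\mu c_0w_l$$

at every point. The total is at most $9\mu c_0w_l2^{-l}\le18\mu c_0\,\omega(r)/\omega(1)\le\omega(r)$. For $r>1$, use $8\mu c_0\le\omega(1)$. This proves (i).

Assertion (ii) follows from

$$\nabla_b\psi_j(a,a)=\frac{M\kappa'(\varrho)-\chi'(\varrho)\|P_ja\|^2}{\varrho}\,a-\chi(\varrho)P_ja.$$

In (iii), the terms with $j\le l$ add up to $\mu W_la$. The others have total norm at most $4\mu c_0w_l2^{-l}\le8\mu c_0w_l\|a\|$. By (5.1), we can choose $\bar l$ so that $16c_0w_l\le W_l$ for $l\ge\bar l$. $\square$

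Now take $\Omega=H=E\times\Re$ and the cone $\mathcal K^1=\Re_+$. For $x=(a,\sigma)$ and $y=(b,\sigma')$, let

$$g(x,y)=\gamma(a,b)-\sigma-\sigma',\qquad F(t,x)=(-h(t,a),1),\tag{5.4}$$

where $h$ is Lipschitz and $\|h\|\le1$. Assumptions (A1)–(A5) hold with $\beta=2$, $\tau=1$ and the given $\omega$.

Put $\zeta=\sigma-\gamma(a,a)/2$. Problem (1.1) reads

$$\dot a=h+pG(a),\qquad\dot\sigma=p-1,\qquad p\ge0,\quad\zeta\ge0,\quad p\zeta=0.$$

Since $\gamma$ is symmetric and $C^1$, we have $\dot\zeta=p(1+\|G\|^2)-1+\langle G,h\rangle$. This is negative almost everywhere on $\{\zeta>0\}$. If $\zeta(0)=0$, it follows that $\zeta\equiv0$. So (1.1) is then equivalent to

$$\dot a=h+pG(a),\qquad p=\frac{1-\langle G,h\rangle}{1+\|G\|^2}\in\Bigl[\frac25,\frac32\Bigr],\qquad\sigma=\frac12\gamma(a,a).\tag{5.5}$$

Whenever $\langle h,a\rangle\ge0$ and $a$ is as in Lemma 5.1(iii), we obtain

$$\frac d{dt}\ln\|a\|\ge\frac{\mu W_l}5.\tag{5.6}$$

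At this rate, crossing the $l$-th dyadic shell takes time at most $4/(\mu W_l)$.

**Example 5.2** (two solutions in $\Re^2$)**.** Suppose that (1.3) fails. Take $E=\Re$, $P_j=I$, $h=0$ and $x^0=0$, so that $F$ is constant. Equation (5.5) is $\dot a=G(a)/(1+G(a)^2)$, and $a\equiv0$ solves it. By (5.2) and Lemma 5.1(iii), $G$ is positive on $(0,2^{-\bar l}]$ and

$$\int_0^{2^{-\bar l}}\frac{1+G(a)^2}{G(a)}\,da<\infty.$$

Separation of variables gives a second solution, which leaves $0$ immediately. It extends to $[0,T]$ because the field is bounded and continuous.

**Example 5.3** (no solution in Hilbert space)**.** Suppose again that (1.3) fails. Take $E=\ell_2$ with basis $e_0,e_1,\dots$, let $P_j$ project onto the coordinates $i\ge j$, and let $x^0=0$.

For $k\ge1$, put $I_k=[4^{-k},2\cdot4^{-k}]$ and $\varphi_k(t)=\operatorname{dist}(t,\Re\setminus I_k)$. By (5.2), choose $l_k\ge\bar l$ with

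$$\sum_{l\ge l_k}\frac4{\mu W_l}<\frac{4^{-k}}2,\tag{5.7}$$

and set $\eta_k=2^{-l_k-1}$. Since $G$ is continuous and $G(0)=0$, there is $\delta_k\in(0,\eta_k/2)$ with

$$2\delta_k+2\sup_{\|a\|\le\delta_k}\|G(a)\|<\frac{\eta_k}2\int_{I_k}\varphi_k(t)\,dt.\tag{5.8}$$

Choose strictly increasing integers $i_k$ with $2^{-i_k}\le\delta_k$, and define

$$h(t,a)=\sum_{k\ge1}\varphi_k(t)\,(\eta_k-\|a\|)^+\,e_{i_k}.$$

The intervals $I_k$ are disjoint, so $h$ is Lipschitz and $\|h\|\le1$.

Suppose that (5.5) has a solution on some $[0,T']$ with $T'>0$. Lemma 5.1(ii) gives $a_iG_i(a)\le\mu W_ia_i^2$, and hence

$$a_i\dot a_i\le2\mu W_ia_i^2+a_ih_i.$$

By Gronwall's inequality, $a_i$ vanishes on every interval $[0,t]$ on which $h_i$ vanishes along the solution. Since $h_i\ge0$, the same argument for the negative part of $a_i$ shows that $a_i\ge0$. Thus $\langle h,a\rangle\ge0$.

Fix $k$ with $I_k\subset[0,T']$. If $\|a\|\le\delta_{k+1}$ on all of $I_{k+1}$, integrating (5.5) over that interval contradicts (5.8). So there is $s\in I_{k+1}$ with

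$$\|a(s)\|>\delta_{k+1}\ge2^{-i_{k+1}}.\tag{5.9}$$

Let $t^*$ be the largest $t\in I_k$ such that $h$ vanishes along the solution on $[4^{-k},t]$. On $[0,t^*]$, all coordinates of $a$ with $i<i_{k+1}$ vanish. Therefore (5.6) applies on $[s,t^*]$ whenever $2^{-i_{k+1}}<\|a\|\le2^{-\bar l}$.

By (5.7), $\|a\|$ is at least $2\eta_k$ at some time in $[s,4^{-k})$. By (5.6), it cannot then fall below that level before $t^*$. Thus $\|a\|>\eta_k$ near $t^*$, which forces $t^*$ to be the right endpoint of $I_k$.

This holds for every large $k$, so $h$ vanishes along the solution near $t=0$. Then every coordinate of $a$ vanishes there, contradicting (5.9). Hence there is no solution on any interval $[0,T']$.

**Example 5.4** (loss of Lipschitz stability)**.** Take $\omega(r)=r$, $E=\Re$, $P_j=I$ and $h=0$. Then $W_l=l+1$, which is at least $\ln(1/a)$ on the $l$-th shell. For $a(0)>0$ and $\zeta(0)=0$, inequality (5.6) gives

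$$a(t)\ge\min\{2^{-\bar l},\ a(0)^{\exp(-\mu t/5)}\}.$$

Since $\|x(0)\|\le2a(0)$, comparison with the zero solution shows that the exponent in (4.4) must decay exponentially in general.

**Example 5.5** (a nonconvex feasible set)**.** Let $e=(1;0,0)$ and $\Omega=\{x\in e+\mathcal K^3\mid\|x\|\le200\}$. With the Jordan product $x\circ y=(\langle x,y\rangle;x_1\bar y+y_1\bar x)$, put

$$g(x,y)=(72;72,0)-x\circ y.$$

This coupling is affine in $y$, and Remark 2.3 applies with $\hat y=150e$ and $\delta=4$. So Theorem 4.1(ii) holds for every Lipschitz $F$. The points $(7;5,0)$ and $(35;17,24)$ are feasible. Their midpoint is not, because there $-g(x,x)=(634;390,504)\notin\mathcal K^3$.

**Remark 5.6.** Symmetry cannot be omitted from Theorem 4.1. Take $\Omega=\Re$, $m=1$ and $F=0$. For $g=t+x-y$ there is no solution. For $g=x-y$, every nondecreasing absolutely continuous function starting at $x^0$ is a solution. Both couplings satisfy all the other assumptions.

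Combining Theorem 4.1(ii) with Examples 5.2 and 5.3, and identifying $\ell_2\times\Re$ with $\ell_2$, gives the characterization.

**Theorem 5.7.** *Fix a modulus $\omega$, and consider all problems (1.1) that satisfy (A1)–(A5) with this $\omega$ and have $x^0\in C(0,x^0)$. The following are equivalent.*

*(i) Condition (1.3) holds.*

*(ii) Every such problem in $\Re^2$ has at most one solution.*

*(iii) Every such problem in $\ell_2$ has at least one solution.*

*(iv) Every such problem in every Hilbert space has exactly one solution.*

## 6 Conclusions

For Lipschitz data, cone-convex couplings and a uniform constraint qualification, symmetry replaces the smallness condition of the theory of state-dependent sweeping processes. In finite dimensions it gives existence without differentiability. When smoothness is measured by a concave modulus of $D_yg$ in $y$, condition (1.3) is the exact threshold for uniqueness and for existence without compactness. The proofs use the symmetry of the function $g$. We do not know whether a similar criterion holds when only the relation $y\in C(t,x)$ is symmetric.
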